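\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}

\title{PDO-eConvs from Right Shifts: A Short Proof of Equivariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shen, He, Lin and Ma built network layers from partial differential operators
(PDOs) and proved that they are equivariant to the Euclidean group $E(n)$. Their
proof follows the derivatives of a rotated function from one order to the next.
Later treatments pass through a constraint on the coefficients of the operator.

In this work, we give a proof that needs neither step. We factor the layers into
operators that multiply the argument of a feature map on the right. A symmetry
multiplies that argument on the left, so equivariance is the associative law. One
argument of a few lines covers both kinds of layers, every dimension and order,
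translations, reflections and subgroups. We also give a complete proof that the
discretized layers, PDO-eConvs, have an equivariance error of quadratic order,
with explicit constants.
\end{abstract}

\section{Introduction}

Convolutional neural networks (CNNs) use one filter at all positions, so their
layers commute with translations. Group equivariant CNNs \citep{cohen2016} extend
this property to rotations and reflections by treating a feature map as a function
on a group. A square grid, however, admits only four rotations.

To reach other angles, \citet{shen2020} replaced filters by PDOs, which can be
turned through any angle before they are discretized. They defined an input layer
$\Psi$ and an intermediate layer $\Phi$. Their main theorem (Theorem~1 there) says
that both are exactly equivariant. From it they deduced that the discretized
layers are equivariant up to $O(h^2)$, where $h$ is the mesh size (Theorem~2
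there).

Their proof treats a layer as a family of operators, one for each orientation, and
shows that a rotation carries one member of the family to another. This takes a
computation for first derivatives, another for second derivatives, an extension to
all orders, and a separate computation for $\Phi$. We instead let a single
operator act on all orientations at once. It commutes with the group by its
definition, and what remains is to recognize the layers as polynomials in such
operators.

This paper provides the following.
\begin{itemize}
\item A factorization of $\Psi$ and $\Phi$ that proves the main theorem at full
strength (Section~\ref{sec:operators}). The only differentiation formula used is
$\frac{d}{dt}f(x+tv)|_{t=0}=v^\top\nabla f(x)$, and no outside theorem is invoked.
\item The extensions to translations and to subgroups, which \citet{shen2020}
leave to the reader, by the same argument.
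\item A proof of the quadratic error bound that treats all fifteen finite
difference masks together (Section~\ref{sec:discrete}).
\end{itemize}

\section{Prior and Related Work}

\subsection{Equivariant CNNs Based on PDOs}

\citet{jenner2022} characterized the equivariant PDOs between feature fields by a
steerability constraint on a matrix of polynomials, and obtained PDO-eConvs from
regular representations. Their result says more than ours, since it includes a
converse. As a route to the present theorem it has two stages: one proves that the
constraint suffices, and then verifies it for $\Psi$ and $\Phi$. It is also stated
for finitely many channels, whereas the present theorem has a channel for each
element of $O(n)$. \citet{shen2022} derived such constraints in dimension three,
up to order two, by comparing coefficients. The survey of
\citet[Section~8.4]{xuan2026} obtains equivariant differential layers from the
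chain rule and Clebsch--Gordan projections. By contrast, our proof has no
constraint to derive or to check.

Another known approach describes an equivariant map by its output at a base point;
see \citet{kumagai2020} for a general form. To apply it here, one must first show
that the rotated PDO, applied to a function, agrees with the unrotated PDO applied
to the function rotated back. This is again the transformation rule for
derivatives of all orders. We need to identify only first-order operators, applied
to a function that has not been transformed.

\subsection{The Relationship between Right Shifts and PDOs}

The principle behind our proof is classical. Left and right multiplication on a
group commute, and left-invariant differential operators arise by differentiating
right multiplication; see \citet{helgason1959}. In image analysis,
\citet{duits2007} used left-invariant vector fields on $SE(2)$, and in the plane
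our operators $D_i$ are their spatial fields. \citet{smets2020} built equivariant
networks from invariant vector fields on homogeneous spaces. These works are the
closest to ours in method, and we claim neither the principle nor the $D_i$ as
new. Our contribution is the factorization (\ref{factor}) of the layers of
\citet{shen2020} and the resulting proof of their theorem, which we have not seen
elsewhere.

\section{Mathematical Framework}

We first recall the definitions of \citet{shen2020}, and then prove the theorem.

\subsection{Prior Knowledge}

\textbf{The Euclidean Group}\quad An element of $E(n)$ is a pair $(x,A)$ with
$x\in\mathbb{R}^n$ and $A\in O(n)$. It sends a point $y$ to $x+Ay$, and the
product is
\[
(x,A)(y,B)=(x+Ay,\,AB).
\]
We identify $B\in O(n)$ with $(0,B)$ and write
$\varepsilon_1,\dots,\varepsilon_n$ for the standard basis of $\mathbb{R}^n$.

\medskip\noindent
\textbf{Actions on Functions}\quad An input is a function
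$r\in C^\infty(\mathbb{R}^n)$. A feature map is a function $e$ on $E(n)$ each of
whose \emph{channels} $e(\cdot,A)$ is smooth. No regularity in $A$ is assumed, and
the space of feature maps is denoted by $C^\infty(E(n))$. An element $g\in E(n)$
acts by
\[
\pi^R_g[r](x)=r(g^{-1}x),\qquad \pi^E_g[e](a)=e(g^{-1}a).
\]
A layer is \emph{equivariant} if it commutes with these actions. Copying an input
into every channel gives the feature map $L[r](x,A)=r(x)$. The first component of
$g^{-1}(x,A)$ is $g^{-1}x$, so
\begin{equation}\label{lift}
L\,\pi^R_g=\pi^E_g\,L .
\end{equation}

\subsection{Group Equivariant Differential Operators}\label{sec:operators}

Let $H$ and $H_B$, for $B\in O(n)$, be arbitrary polynomials in $n$ variables.
Their coefficients are the learnable parameters. For $A\in O(n)$, put
\[
\chi^{(A)}=H(A^{-1}\nabla),\qquad \chi^{(A)}_B=H_B(A^{-1}\nabla),
\]
where $\nabla$ is the gradient in $x$. Given any measure $\nu$ on $O(n)$, the two
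layers are
\begin{equation}\label{layers}
\Psi[r](x,A)=\chi^{(A)}[r](x),\qquad
\Phi[e](x,A)=\int_{O(n)}\chi^{(A)}_B[e(\cdot,AB)](x)\,d\nu(B).
\end{equation}

\subsubsection{Under Euclidean Transformation}

The main theorem of \citet{shen2020} is the case $g\in O(n)$ of the following.

\begin{theorem}\label{main}
For all $r\in C^\infty(\mathbb{R}^n)$, $e\in C^\infty(E(n))$ and $g\in E(n)$,
\begin{align}
\Psi\big[\pi^R_g[r]\big]&=\pi^E_g\big[\Psi[r]\big],\label{eqPsi}\\
\Phi\big[\pi^E_g[e]\big]&=\pi^E_g\big[\Phi[e]\big].\label{eqPhi}
\end{align}
At each point, the integral on one side of (\ref{eqPhi}) exists if and only if the
integral on the other side does.
\end{theorem}

\begin{proof}
Define the right shifts of a feature map and their derivatives by
\[
R_b[e](a)=e(ab),\qquad
D_i[e](a)=\frac{d}{dt}\Big|_{t=0}R_{(t\varepsilon_i,I)}[e](a).
\]
Applying $R_b$ and $\pi^E_g$ to $e$ in either order gives $e(g^{-1}ab)$. Hence
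$\pi^E_g$ commutes with every $R_b$. Differentiating in $t$, it commutes with
every $D_i$, and therefore with every polynomial in these operators.

Since $A^\top=A^{-1}$,
\[
D_i[e](x,A)=\frac{d}{dt}\Big|_{t=0}e(x+tA\varepsilon_i,A)
=\varepsilon_i^\top A^{-1}\nabla e(x,A).
\]
Thus $D=(D_1,\dots,D_n)$ acts on channel $A$ as $A^{-1}\nabla$. As
$R_B[e](x,A)=e(x,AB)$, the definitions (\ref{layers}) read
\begin{equation}\label{factor}
\Psi=H(D)\,L,\qquad
\Phi[e](a)=\int_{O(n)}\big(H_B(D)\,R_B\big)[e](a)\,d\nu(B).
\end{equation}
Now $\pi^E_g$ commutes with $H(D)$, which with (\ref{lift}) gives (\ref{eqPsi}).
It also commutes with each $H_B(D)R_B$, so the two sides of (\ref{eqPhi}) have the
same integrand.
\end{proof}

\subsubsection{Under Subgroups of Euclidean Transformation}

Let $S$ be any subgroup of $O(n)$, let the feature maps be defined on
$\mathbb{R}^n\rtimes S$, and let $\nu$ be a measure on $S$. For finite $S$ we take
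the counting measure, so that $\Phi$ is a sum. The proof uses right shifts only by
$(t\varepsilon_i,I)$ and by $B\in S$, and these lie in $\mathbb{R}^n\rtimes S$.
Hence Theorem~\ref{main} and its proof hold verbatim for
$g\in\mathbb{R}^n\rtimes S$.

The proof is also unchanged for vector-valued features and matrix coefficients. If
the polynomials have degree at most $d$, channels of class $C^d$ suffice. Finally,
a pointwise nonlinearity commutes with $\pi^E_g$, so a stack of layers and
nonlinearities is equivariant as long as each layer receives a sufficiently
differentiable input.

\section{PDO-eConvs}\label{sec:discrete}

We now turn to the discretized layers. In this section $n=2$, the group
$S\subset O(2)$ is finite, and all polynomials have degree at most four. This
includes the nine-term polynomials chosen by \citet{shen2020}.

\subsection{From Differential Operators to Convolutions}

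Let $0<h\le1$ be the mesh size. For $k=1,2$, the first and second central
differences are
\[
d_k f(x)=\frac{f(x+h\varepsilon_k)-f(x-h\varepsilon_k)}{2h},\qquad
s_k f(x)=\frac{f(x+h\varepsilon_k)-2f(x)+f(x-h\varepsilon_k)}{h^2}.
\]
For a multi-index $\alpha$ with $|\alpha|\le4$, set
\begin{equation}\label{masks}
\delta^\alpha=\prod_{k=1}^{2}
d_k^{\,\alpha_k\bmod 2}\,s_k^{\lfloor\alpha_k/2\rfloor}.
\end{equation}
This product contains $\lceil\alpha_1/2\rceil+\lceil\alpha_2/2\rceil\le3$
differences. The fifteen operators $\delta^\alpha$ are exactly the masks of
\citet{shen2020}; see Supplementary Material~\ref{app:masks}.

Expand $\chi^{(A)}=\sum_\alpha C^{(A)}_\alpha\partial^\alpha$ and
$\chi^{(A)}_B=\sum_\alpha C^{(A)}_{B,\alpha}\partial^\alpha$. The PDO-eConvs
$\tilde\Psi$ and $\tilde\Phi$ are obtained from (\ref{layers}), summed over $S$,
by replacing each $\partial^\alpha$ with $\delta^\alpha$.

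A digital image consists of the values of $r$ at the pixel centers in $[0,1]^2$.
At these points $\tilde\Psi[r]$ is an ordinary discrete convolution of the
samples, and similarly for $\tilde\Phi[e]$. When a mask crosses the border it reads
the underlying function; we do not model artificial padding. Following
\citet{shen2020}, an array is transformed by transforming its underlying function
and sampling again. For the output arrays, those functions are $\tilde\Psi[r]$ and
$\tilde\Phi[e]$. It therefore suffices to bound the equivariance error on the disc
$|x|\le\sqrt2$, which contains every pixel center.

\subsection{Approximation Error of Equivariance}

Let $\|f\|$ be the maximum of $|\partial^\alpha f(x)|$ over $|\alpha|\le6$ and
$|x|\le5$. For a feature map, we also take the maximum over its channels. Put
\[
K_\Psi=\max_{A\in S}\sum_\alpha\big|C^{(A)}_\alpha\big|,\qquad
K_\Phi=\max_{A\in S}\sum_{B\in S}\sum_\alpha\big|C^{(A)}_{B,\alpha}\big|.
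\]
None of these quantities depends on $h$.

\begin{theorem}\label{error}
Let $r$ and $e$ be smooth and let $Q\in S$. At every $(x,A)$ with $|x|\le\sqrt2$
and $A\in S$,
\begin{align*}
\Big|\tilde\Psi\big[\pi^R_Q[r]\big]-\pi^E_Q\big[\tilde\Psi[r]\big]\Big|
&\le\tfrac92K_\Psi\big(\|r\|+\|\pi^R_Q[r]\|\big)\,h^2,\\
\Big|\tilde\Phi\big[\pi^E_Q[e]\big]-\pi^E_Q\big[\tilde\Phi[e]\big]\Big|
&\le\tfrac92K_\Phi\big(\|e\|+\|\pi^E_Q[e]\|\big)\,h^2.
\end{align*}
\end{theorem}

\begin{proof}
The fundamental theorem of calculus and integration by parts give
\[
d_kf(x)=\int_{-1}^1\tfrac12\,\partial_kf(x+th\varepsilon_k)\,dt,\qquad
s_kf(x)=\int_{-1}^1(1-|t|)\,\partial_k^2f(x+th\varepsilon_k)\,dt.
\]
Both weights are even probability densities. Composing at most three such
formulas, we get
\[
\delta^\alpha f(x)=\int\partial^\alpha f(x+hz)\,d\mu_\alpha(z),
\]
where $\mu_\alpha$ is a probability measure with mean zero, supported in
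$|z_1|+|z_2|\le3$. Expand $\partial^\alpha f$ to first order at $x$. The linear
term integrates to zero. Since $\sqrt2+3<5$, the remainder is at most
$\frac12h^2(|z_1|+|z_2|)^2\|f\|$. Hence
\begin{equation}\label{consistent}
|\delta^\alpha f(x)-\partial^\alpha f(x)|\le\tfrac92\|f\|\,h^2
\qquad(|x|\le\sqrt2).
\end{equation}
Summing over the coefficients, $|(\tilde\Phi-\Phi)[e]|\le\frac92K_\Phi\|e\|h^2$ on
this disc, for every feature map $e$. By Theorem~\ref{main},
\[
\tilde\Phi\,\pi^E_Q-\pi^E_Q\,\tilde\Phi
=(\tilde\Phi-\Phi)\,\pi^E_Q-\pi^E_Q\,(\tilde\Phi-\Phi).
\]
Since $Q$ preserves the disc, the triangle inequality gives the second bound. The
first follows in the same way from
$|(\tilde\Psi-\Psi)[r]|\le\frac92K_\Psi\|r\|h^2$ and (\ref{eqPsi}).
\end{proof}

The two integral formulas are the classical Peano kernel forms of central
differences. The comparison with the continuous layer is the argument of
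\citet{shen2020}, who take the quadratic accuracy in (\ref{consistent}) as known.
Our proof uses six continuous derivatives. Four suffice for Theorem~\ref{main} in
this setting, but not for the quadratic rate; see Supplementary
Material~\ref{app:smooth}.

\section{Conclusion}

The continuous layers behind PDO-eConvs are assembled from a copying map, right
shifts, and derivatives of right shifts. Once they are written in this form, their
equivariance follows from $(g^{-1}a)b=g^{-1}(ab)$. Each finite difference mask is a
centered average of the derivative it replaces, which accounts for the quadratic
error after discretization.

\appendix
\section*{Supplementary Material}

\section{Numerical Schemes}\label{app:masks}

In one variable and for $h=1$, the operators $1,\ d,\ s,\ ds,\ s^2$ have the
following weights at the offsets $-2,\dots,2$:
\[
\begin{array}{c|rrrrr}
 &-2&-1&0&1&2\\ \hline
w_0&0&0&1&0&0\\
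w_1&0&-1/2&0&1/2&0\\
w_2&0&1&-2&1&0\\
w_3&-1/2&1&0&-1&1/2\\
w_4&1&-4&6&-4&1
\end{array}
\]
By (\ref{masks}), $\delta^\alpha$ gives the sample at $x+h(j,k)$ the weight
$h^{-|\alpha|}w_{\alpha_1}(j)\,w_{\alpha_2}(k)$. Let $j$ increase to the right and
$k$ upward. The nine cases with $\alpha_1,\alpha_2\le2$ are then the $3\times3$
masks listed by \citet{shen2020}, and the remaining six cases with $|\alpha|\le4$
are their $5\times5$ masks.

\section{Smoothness and the Quadratic Rate}\label{app:smooth}

\citet{shen2020} state their theorems for smooth functions, and remark in a
footnote that the implementation requires only $C^4$. The following example shows
that this remark cannot be extended to the $O(h^2)$ rate.

Let $H(u,v)=u^2v^2$, let $Q$ be the rotation by $\pi/4$, and let
$r(x)=|\sqrt2\,x_1-1|^5$, which is of class $C^4$. The point
$p=(\frac12,\frac12)$ is a pixel center whenever $1/h$ is odd. Since
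$\pi^R_Q[r](x)=|x_1+x_2-1|^5$,
\[
\tilde\Psi\big[\pi^R_Q[r]\big](p,I)=s_1s_2\,\pi^R_Q[r](p)=(2\cdot2^5-8)h=56h.
\]
On the other hand, $Q^{-1}p=(1/\sqrt2,0)$ and
$\chi^{(Q^{-1})}=\frac14(\partial_1^2-\partial_2^2)^2$. Since $s_2r=0$,
\[
\pi^E_Q\big[\tilde\Psi[r]\big](p,I)=\tfrac14\,s_1^2\,r(Q^{-1}p)
=\tfrac14\,2^{5/2}\cdot56h=56\sqrt2\,h.
\]
The equivariance error at $(p,I)$ is therefore $56(\sqrt2-1)h$.

\end{document}
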